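# Phase Transitions of Second-Order Consistencies on Random Constraint Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we locate the phase transitions of second-order consistencies on random binary constraint networks with $n$ variables, $d$ values per domain, and constraints that allow a proportion $p$ of the pairs of values. We assume that any two variables have $(1+o(1))D$ common neighbours in the constraint graph, and that $d$ and $D$ grow faster than every power of $\ln(nd)$. This covers Model B with constant density and $d=n^\alpha$. We prove that the strong variants of conservative path consistency, partial path consistency, conservative dual consistency and path consistency share the refutation threshold
$$dp^2=\ln D+\ln\ln D+1+\ln 2+o(1).$$
When $dp^2$ exceeds this threshold by any constant, the four consistencies remove, with high probability, exactly the same tuples from the original constraints. The threshold of singleton arc consistency is smaller by $\ln 2$. Under analogous assumptions, we also obtain the thresholds of arc consistency, 2-singleton arc consistency and every fixed level of strong $k$-consistency. Finally, we bound the number of passes made by the dual consistency algorithms away from the threshold.

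## 1. Introduction

Constraint solvers simplify a *constraint network* (CN) by enforcing *consistencies*. First-order consistencies, such as arc consistency (AC) and singleton arc consistency (SAC), remove values. Second-order consistencies remove pairs of values. The classical one is path consistency (PC, Montanari, 1974), which may add a constraint between any two variables. Its *conservative* relatives only modify existing constraints. They include conservative path consistency (CPC, Debruyne, 1999), partial path consistency (PPC, Bliek & Sam-Haroud, 1999) and conservative dual consistency (CDC).

Lecoutre, Cardon and Vion (2011) proved that, on binary CNs, the strong variants sCPC, sPPC, sCDC and sPC form a strictly increasing chain. Yet on random CNs, they could not tell the phase transitions of sCDC and sPC apart. They also observed that their algorithms need very few passes, although their worst-case bound for sPC is $O(n^2d^2)$. This paper is concerned with the question that these observations raise: *how much of the hierarchy survives on a random network, and what is lost there by being conservative?*

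Table 1 gives the thresholds that we prove. The relevant parameter is $L=dp^h$, where $h$ depends on the consistency. We assume that any $h$ variables have about $D$ common neighbours, so that $D=n\delta^h$ for a random graph of density $\delta$. We also assume that $d$ and $D$ grow faster than every power of $\ln(nd)$. For every fixed $\varepsilon>0$, with high probability, the CN is refuted if $L$ is at least $\varepsilon$ below the threshold, and is not refuted if $L$ is at least $\varepsilon$ above it.

| Consistency | $L$ | Threshold |
|---|---|---|
| AC | $dp$ | $\ln D+\ln\ln D+1$ |
| SAC | $dp^2$ | $\ln D+\ln\ln D+1$ |
| sCPC, sPPC, sCDC, sPC | $dp^2$ | $\ln D+\ln\ln D+1+\ln 2$ |
| sC2SAC, s2SAC | $dp^3$ | $\ln D+\ln\ln D+1$ |
| strong $(k+1)$-consistency | $dp^k$ | $\ln D+\ln\ln D+1+\ln k$ |

Table 1: Refutation thresholds on random binary CNs.

Being conservative thus costs nothing in this regime. Above the threshold, the four closures even coincide on the original constraints (Theorem 1). This is not because they are idle: at a constant distance above the threshold, with independently drawn tuples, sPC removes pairs between every two variables (Theorem 4). On the other hand, recording pairs does matter. The term $\ln 2$ means that, for a given $L$, sCPC refutes the CN with half as many common neighbours as SAC needs.

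Phase transitions of AC and PC were studied experimentally by Grant (1997). Gent, MacIntyre, Prosser, Shaw and Walsh (1997) predicted that of AC from a measure of constrainedness. On the rigorous side, Achlioptas et al. (2001) showed that the standard models are trivially refuted when domains are fixed and constraints are tight enough. Xu and Li (2000) and Frieze and Molloy (2006) located satisfiability thresholds with growing domains. Gao and Culberson (2007) designed models that are consistent by construction. The closest result that we know is the exact threshold of backtrack-freeness of Li, Liu and Xu (2008), which concerns a local property of the network as generated. Here the network is already locally inconsistent on both sides of the PC threshold, and the issue is whether propagation stops. To our knowledge, no sharp threshold had been proved for the closures of SAC, 2SAC or the consistencies related to PC in these models.

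Our proofs borrow some ideas. Thresholds are governed by a fixed-point equation, as for cores of random graphs (Pittel, Spencer, & Wormald, 1996). We count witnesses, as in graph bootstrap percolation (Balogh, Bollobás, & Morris, 2012; Bartha, Kolesnik, Kronenberg, & Peled, 2025). We reduce large witnesses to witnesses of moderate size by the device of Aizenman and Lebowitz (1988).

The paper is organized as follows. Section 2 gives the technical background. Section 3 introduces an elimination process common to all the consistencies of Table 1, and Section 4 analyses it on both sides of its threshold. The results on consistencies are derived in Section 5, and those on algorithms in Section 6. Finally, we conclude.

## 2. Technical Background

This section recalls the consistencies under study and describes the random models.

### 2.1 Constraint Networks and Consistencies

A binary CN $P$ has $n$ variables, each with a domain of $d$ values, and one constraint on each edge of a graph $G$. Domains are taken to be disjoint. An *instantiation* $S$ is then a set of values on distinct variables, and $\mathrm{vars}(S)$ is the set of these variables. We write $S+c$ for $S\cup\{c\}$.

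A *link* is a pair of values on adjacent variables, and is either *allowed* or *forbidden*. Two values on distinct variables are *compatible* unless they form a forbidden link. An instantiation is *locally consistent* if its values are pairwise compatible.

A CN is AC if every value is compatible with some value of each adjacent variable. The *check* of an instantiation $A$ assigns the values of $A$ and enforces AC. It *fails* if a domain becomes empty. A CN is:

- **SAC** if no check of a value fails;
- **2SAC** if no check of a compatible pair fails;
- **PC** if, for each compatible pair, every third variable has a value compatible with both members of the pair;
- **DC** (dual-consistent) if, for each compatible pair, each member survives the check of the other.

CDC and C2SAC restrict DC and 2SAC to pairs on adjacent variables. CPC restricts PC to the triangles of $G$. PPC requires that, along any walk in $G$ between the two variables of an allowed link, there is a sequence of successively compatible values joining the two ends of the link. The prefix s adds AC.

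**Proposition 1.** *(Lecoutre et al., 2011, Propositions 5, 8 and 22) Each of these strong consistencies has a closure, namely the greatest consistent CN obtained by discarding values and pairs. On binary CNs, sPC is equivalent to sDC, sDC implies sCDC, sCDC implies sPPC, and sPPC implies sCPC. Also, s2SAC implies sC2SAC.*

The $\phi$-closure of $P$ is denoted by $\phi(P)$. We say that $\phi$ *refutes* $P$ if $\phi(P)$ has an empty domain.

Strong $(k+1)$-consistency (Freuder, 1978) *does not refute* $P$ iff there is a non-empty family $\mathcal H$ of locally consistent instantiations of size at most $k$, closed under subsets, with the following property. For every $S\in\mathcal H$ and $z\notin\mathrm{vars}(S)$, there is $c\in\mathrm{dom}(z)$ such that $S+c$ is locally consistent and all its subsets of size at most $k$ are in $\mathcal H$. The cases $k=1$ and $k=2$ correspond to AC and sPC.

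### 2.2 Random Networks

The graph $G$ is given, and the relations are drawn independently of one another. In the *independent model*, each link is allowed independently with probability $p$. In the *fixed-size model*, each constraint allows a uniformly random set of $\lfloor pd^2\rfloor$ links. The tightness is $1-p$. Asymptotics refer to $n\to\infty$, and we set $\ell=\ln(nd)$.

**Definition 1** (Regularity). *Let $h\ge1$ be fixed. The parameters are $h$-regular if there is $D=D(n)$ such that, uniformly, every set of $h$ variables has $(1+o(1))D$ common neighbours in $G$, and both $d$ and $D$ grow faster than every power of $\ell$.*

A random graph of density $\delta$ has the required neighbourhoods with high probability, with $D=n\delta^h$, when this quantity is as large as Definition 1 demands. In particular, Model B (Gent, MacIntyre, Prosser, Smith, & Walsh, 2001) with constant $\delta>0$ and $d=n^\alpha$, $\alpha>0$, is covered for every $h$. We set
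$$T_k=\ln D+\ln\ln D+1+\ln k .$$

An event holds *with high probability* (whp) if its probability tends to 1. A probability is *negligible* if it is $e^{-\Omega(\ell^2)}$, and an event holds *with overwhelming probability* (wop) if its complement has negligible probability. A union of $e^{O(\ell^{3/2})}$ events of uniformly negligible probability has negligible probability.

A property is *increasing* if it is preserved when forbidden links become allowed, and *decreasing* if it is preserved when allowed links become forbidden. We use two standard inequalities.

- *Chernoff's bound.* For $0<\eta\le1$, a sum of independent indicators with mean at most $\mu$ deviates from its mean by more than $\eta\mu$ with probability at most $2e^{-\eta^2\mu/3}$.
- *Harris's inequality* (1960). In the independent model, the probability that several decreasing events all hold is at least the product of their probabilities.

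**Lemma 1.** *Assume $h$-regularity, and fix $k\ge1$ and $\varepsilon>0$. An increasing property that holds whp in the independent model at $dp^h=T_k+\varepsilon/2$ holds whp in both models whenever $dp^h\ge T_k+\varepsilon$. The same is true of a decreasing property, with $T_k-\varepsilon/2$ and $dp^h\le T_k-\varepsilon$.*

*Proof.* Give the links independent uniform labels in $[0,1]$. The independent model allows the labels below $p$, and the fixed-size model allows the $\lfloor pd^2\rfloor$ smallest labels of each constraint. Let $p_0$ be the value of $p$ at $T_k\pm\varepsilon/2$. Since $T_k=O(\ell)$, the values of $p$ under consideration differ from $p_0$ by at least $\Omega(p_0/\ell)$. Also, $p_0d^2\ge d$. By Chernoff's bound, wop the sets of allowed links are nested in the required direction on every constraint. □

## 3. A Common Elimination Process

In this section, we define a process with two fixed parameters $j\ge0$ and $k\ge1$, and we count the ways in which it can eliminate instantiations. Roughly, $j$ values are assigned and nogoods of size $k$ are derived. We put $h=j+k$ and assume $h$-regularity.

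### 3.1 Doomed Items

Fix an instantiation $A$ of size $j$, called the *anchor*.

**Definition 2** (Items and Queries).

- *An* item *is an instantiation $I$ of size $k$ on variables outside $\mathrm{vars}(A)$. It need not be locally consistent.*
- *A* test *of $I$ is a common neighbour $z$ of the $h$ variables of $A\cup I$. The pair $(I,z)$ is a* query.
- *A* support *of $(I,z)$ is a value $c\in\mathrm{dom}(z)$ compatible with all values of $A\cup I$.*
- *The* children *of a value $c\in\mathrm{dom}(z)$, for this query, are the $k$ items obtained by replacing one value of $I$ with $c$.*

**Definition 3** (Doomed Item). *No item is $0$-doomed. For $r\ge1$, a query $r$-fails if each of its supports has an $(r-1)$-doomed child, and an item is $r$-doomed if one of its queries $r$-fails. We say "fails" and "doomed" when this holds for some $r$. The* rank *of a doomed item is the least such $r$.*

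These events are decreasing. Since there are finitely many items, we have:

**Observation 1.** *An item is not doomed iff each of its queries has a support with no doomed child.*

Until the end of Section 4, we work in the independent model, with
$$L=dp^h\in[\ln D,\,4\ell],\qquad \gamma=L-T_k,\qquad \lambda=DLe^{-L}=\frac{L}{\ln D}\cdot\frac{e^{-\gamma}}{ke}. \tag{1}$$
Thus $L\to\infty$, and $p$ is smaller than every negative power of $\ell$. Let $D^+=(1+o(1))D$ be the largest number of tests of an item, and let $q=\lceil\ell^2\rceil$ and $K=\lceil\ell^3\rceil$. Let $B$ be the event that every query has at most $K$ supports. Then
$$\Pr(\neg B)\le (nd)^{k+1}(eL/K)^K=e^{-\omega(\ell^3)}. \tag{2}$$

The following heuristic explains the threshold. A query has $L$ supports on average. If a fraction $s/L$ of the items is doomed, about $ks$ of these supports are lost, so the query fails with probability about $e^{-L+ks}$. Summing over $D$ tests gives the equation $s=\lambda e^{ks}$. It has a solution iff $\lambda\le1/(ke)$, which corresponds to $\gamma\ge0$. A proof has to deal with the fact that derivations overlap.

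### 3.2 Counting Traces

Fix $\rho$ distinct queries, called *roots*, a set $E_0$ of links and an integer $r\ge1$. A *trace* records the choices made by the following procedure. The procedure maintains a set $E$ of links and a list of queries, each with a *level*. Initially, $E=E_0$ and the list consists of the roots, at level $r$. A step processes the first unprocessed query $(I,z)$, of level $i$, as follows.

1. Choose a set $C\subseteq\mathrm{dom}(z)$ of at most $K$ *declared* supports. It must contain every value whose $h$ links to $A\cup I$ are all in $E$ already.
2. Add to $E$ the links between $C$ and $A\cup I$.
3. For each $c\in C$, in a fixed order, do nothing if some child of $c$ is already the item of a listed query. Otherwise, append one query whose item is a child of $c$, at level $i-1$. Appending is permitted only if $i\ge2$.

Listed queries are distinct. A trace $\pi$ is *complete* if all its queries are processed, and its size $|\pi|$ is their number. A complete trace is *realized* if all links of $E$ are allowed and each declared set is exactly the set of supports of its query.

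**Lemma 2.** *Let $\theta>1$ be a constant, and let $M$ and $|E_0|$ be at most a fixed power of $\ell$. Let $s_0=0$, and let $s_1,\dots,s_r$ be bounded by a constant and satisfy $s_i\ge\theta^2\lambda e^{ks_{i-1}}$. For large $n$,*
$$\sum_{\pi\text{ complete},\ |\pi|\le M}\theta^{|\pi|}\Pr(\pi\text{ is realized})\le p^{|E_0|}\Big(\frac{s_r}{D^+L}\Big)^{\rho}.$$

*Proof.* Let $W$ be the set of values that occur in $A$, in $E$ or in a listed item. As long as at most $M$ queries are listed, $|W|\le\ell^{O(1)}$.

We first bound the probability that a complete trace of size $m\le M$ is realized. The links of $E$ must be allowed, and no value outside $W$ may support a listed query. Suppose that $m_z$ listed queries have test $z$, and let $c\in\mathrm{dom}(z)\setminus W$. These queries have distinct items, so supporting two of them requires at least $h+1$ links. By Bonferroni's inequality, $c$ supports at least one of them with probability at least $m_zp^h(1-Mp)$. These events use disjoint sets of links for different $c$, and use no link of $E$. Hence the probability is at most
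$$p^{|E|}\exp\big(-(d-|W|)\,p^h(1-Mp)\,m\big)\le p^{|E|}\big(\theta^{1/2}e^{-L}\big)^m .$$

Now put $f_i=s_i/(D^+L)$. Define the weight of a partial trace as $p^{|E|}$, multiplied by $\theta^{3/2}e^{-L}$ for each processed query and by $f_i$ for each unprocessed query of level $i$. The initial weight is the right-hand side of the lemma. The weight of a complete trace bounds its term on the left-hand side. So it suffices to show that, from a trace with at most $M$ listed queries, the total weight of the outcomes of one step is at most the current weight.

Consider the step that processes $(I,z)$ at level $i$. The choices for distinct values $c\in\mathrm{dom}(z)$ do not interact, because their links and their children are distinct. For one value, the possible appended queries have total weight at most $kD^+f_{i-1}=ks_{i-1}/L\le1$. Three cases must be considered.

(a) $c\notin W$. No child of $c$ is listed. Either $c$ is not declared, or it brings $h$ new links and a new query. Its factor is at most $1+p^hks_{i-1}/L=1+ks_{i-1}/d$.

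(b) $c\in W$, and its $h$ links are in $E$. Then $c$ must be declared, and the current list determines whether a query is appended. Its factor is at most 1.

(c) $c\in W$, and one of its links is not in $E$. Its factor is at most $1+p$.

The step therefore replaces the factor $f_i$ by a total of at most
$$\theta^{3/2}e^{-L}e^{ks_{i-1}}(1+p)^{|W|}=(1+o(1))\frac{\theta^{3/2}\lambda e^{ks_{i-1}}}{DL}\le f_i.\qquad\square$$

Case (b) is the reason why overlaps are harmless: a support whose links are already known involves no choice that could increase the weight.

**Lemma 3.** *Suppose that $\lambda$ is bounded, and fix $r$. There is a constant $\beta_r$ such that, for any $\rho\le\ell^{O(1)}$ distinct queries,*
$$\Pr(B\text{ holds and they all $r$-fail})\le\big(\beta_r/(DL)\big)^\rho .$$

*Proof.* On this event, run the procedure with $E_0=\emptyset$. Declare the true supports, and append at level $i$ only queries that $i$-fail. A query that 1-fails has no support, so the procedure is never blocked. It yields a realized trace of size at most $\rho(K+1)^r$. Apply Lemma 2 with $\theta=2$ and $s_i=4\bar\lambda e^{ks_{i-1}}$, where $\bar\lambda$ is a constant upper bound on $\lambda$. □

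**Lemma 4.** *Suppose that $s\in(0,1]$ satisfies $s\ge\theta^2\lambda e^{ks}$ for a constant $\theta>1$. There is an event $B'$, which holds wop, such that for any $\rho\le\ell^{O(1)}$ distinct queries and any set $E_0$ of at most $\ell^{O(1)}$ links,*
$$\Pr(B'\text{ holds, the links of $E_0$ are allowed, and all the queries fail})\le p^{|E_0|}\Big(\frac{s}{D^+L}\Big)^\rho .$$

*Proof.* Call a set of queries *closed* if every support of every member has a child that is the item of a member. Unions of closed sets are closed, and the set of all failing queries is closed. For a doomed item $I$, let $\kappa(I)$ be the least size of a closed set containing a query with item $I$.

Suppose that $B$ holds, the links of $E_0$ are allowed, and the roots lie in a closed set of size at most $M$. We can run the procedure with $r=M+1$, declaring the true supports and appending only members of this set. The result is a realized trace of size at most $M$, whose list is itself closed. Lemma 2 applies to such traces, with $s_i=s$ for $i\ge1$.

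Let $B'$ be the event that $B$ holds and $\kappa(I)\le q$ for every doomed item $I$. Suppose that $B$ holds but $B'$ does not, and choose an item $I$ of least rank with $\kappa(I)>q$. Take a query that gives $I$ its rank. Each of its supports has a child of smaller rank. Adding to the query a smallest closed set for each such child shows that $\kappa(I)\le1+Kq$.

Now run the procedure inside a smallest closed set for $I$, with $E_0=\emptyset$ and a single root with item $I$. The resulting list is closed, so its size is exactly $\kappa(I)$, which lies in $(q,1+Kq]$. By Lemma 2, the probability that some root has such a realized trace is at most $(nd)^{k+1}\theta^{-q}$. With (2), this shows that $B'$ holds wop.

On $B'$, every failing query lies in a closed set of size at most $1+Kq$. The conclusion follows from Lemma 2 with $M=\rho(1+Kq)$. □

## 4. The Two Sides of the Threshold

In this section, $\gamma$ is a non-zero constant, so that $\lambda$ tends to $\lambda_\infty=e^{-\gamma}/(ke)$. We show that the process stops early when $\gamma>0$, and that it destroys everything when $\gamma<0$. All the statements that hold wop hold for all anchors simultaneously, by a union bound.

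Let $S\supseteq A$ be an instantiation of size at most $h$. Let $z\notin\mathrm{vars}(S)$ be adjacent to exactly $g$ variables of $S$. We call $(S,z)$ *slack* if $g\le h-1$. Thus either $(S,z)$ is slack or $(S\setminus A,z)$ is a query.

Let $N(S,z)$ be the set of values of $z$ compatible with all values of $S$, and let $\mu=dp^g$ be its expected size. For a slack pair, $\mu\ge L/p$, which exceeds every power of $\ell$. So wop every slack pair satisfies
$$\big||N(S,z)|-\mu\big|\le\mu/L^2. \tag{3}$$
Below, $J$ denotes a subset of $S\setminus A$ of size $k-1$.

### 4.1 Results on Loose Networks

When $\gamma>0$, let $s^*$ be the least solution of $s=\lambda_\infty e^{ks}$. By convexity, $s^*<1/k$, and $s>\lambda_\infty e^{ks}$ for every $s\in(s^*,1/k)$.

**Proposition 2.** *Let $\gamma>0$ and $\eta>0$ be constants. Wop, for every slack pair $(S,z)$ and every $J$, at most $(s^*+\eta)\mu/L$ values $c\in N(S,z)$ are such that $J+c$ is doomed.*

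*Proof.* Choose a constant $s$ with $s^*<s<\min(1/k,\,s^*+\eta/2)$. Lemma 4 applies to $s$ for some $\theta>1$. Let $Y$ be the number to be bounded.

Consider $q$ distinct values $c$ of $z$, with one test for each item $J+c$. This gives $q$ distinct queries. Let $E_0$ consist of the $gq$ links between these values and $S$. Summing Lemma 4 over all such choices, we obtain
$$\mathbb E\big[\mathbf 1_{B'}\,Y(Y-1)\cdots(Y-q+1)\big]\le (dD^+)^q\,p^{gq}\Big(\frac s{D^+L}\Big)^q=\Big(\frac{s\mu}L\Big)^q .$$
Since $q=o(\mu/L)$, the inequality $Y>(s^*+\eta)\mu/L$ makes the product at least $((s+\eta/4)\mu/L)^q$. By Markov's inequality, its probability is at most $\Pr(\neg B')+(s/(s+\eta/4))^q$, which is negligible. There are $e^{O(\ell)}$ triples $(S,J,z)$. □

For a given $S$, there are at most $k$ sets $J$. Since $L\to\infty$, Proposition 2 and (3) give:

**Corollary 1** (Extension Property). *Let $\gamma>0$ be a constant. Wop, for every slack pair $(S,z)$, there is $c\in N(S,z)$ such that no item $I$ with $c\in I\subseteq(S\setminus A)+c$ is doomed.*

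The extension property is increasing.

### 4.2 Growth of the Doomed Set

To obtain lower bounds, we create independence by forbidding a derivation to return to a variable that it has already used.

**Definition 4** (Restricted Doom). *Let $X$ be a set of variables containing $\mathrm{vars}(A\cup I)$. The item $I$ is never $(0,X)$-doomed. For $r\ge1$, a query $(I,z)$ $(r,X)$-fails if $z\notin X$ and each of its supports has an $(r-1,X\cup\{z\})$-doomed child. The item $I$ is $(r,X)$-doomed if one of its queries $(r,X)$-fails.*

An induction on $r$ gives:

**Observation 2.** *These events are decreasing, and they imply their unrestricted versions. They depend only on links that have one end on a variable outside $X$, and the other end either in $A\cup I$ or on a variable outside $X$.*

For a variable $y$, let $\mathcal F_y$ denote the information given by all links with no end in $\mathrm{dom}(y)$.

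**Lemma 5.** *Fix $r$. Wop, the following holds for every set $X$ of size at most $\sqrt\ell$ and all items $I_1,I_2$, possibly equal, such that $\mathrm{vars}(A\cup I_1)\cup\mathrm{vars}(I_2)\subseteq X$ and $I_1,I_2$ share a value $b\in\mathrm{dom}(y)$. If $Z$ counts the pairs of distinct queries $(I_1,z_1)$, $(I_2,z_2)$ that both $(r,X)$-fail, then*
$$\mathbb E[Z\mid\mathcal F_y]\le L^{-3/2}.$$

*Proof.* Choose $q$ distinct values of $y$, and let $Z_1,\dots,Z_q$ be the counts obtained by substituting them for $b$. By Observation 2, given $\mathcal F_y$, these counts are independent and distributed as $Z$. Their product counts tuples of $2q$ distinct queries that $r$-fail. By Lemma 3 and (2),
$$\mathbb E\big[\mathbb E[Z\mid\mathcal F_y]^q\big]=\mathbb E[Z_1\cdots Z_q]\le\Big(\frac{D^+\beta_r}{DL}\Big)^{2q}+n^{2q}\Pr(\neg B)\le\Big(\frac{2\beta_r}L\Big)^{2q}.$$
By Markov's inequality, the stated bound is violated with probability at most $(4\beta_r^2L^{-1/2})^q$, which is negligible. There are $e^{O(\ell^{3/2})}$ choices of $X,I_1,I_2,b$. □

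Fix a constant $\lambda_0\in(0,\lambda_\infty)$, and define $\sigma_0=0$ and $\sigma_{r+1}=\lambda_0e^{k\sigma_r}$.

**Proposition 3.** *Fix $r$. Wop, the following hold for all sets $X$ of size at most $\sqrt\ell-r$.*

*(a) If $\mathrm{vars}(A\cup I)\subseteq X$ and $y\in\mathrm{vars}(I)$, then $\Pr(I\text{ is $(r,X)$-doomed}\mid\mathcal F_y)\ge\sigma_r/L$.*

*(b) If $(S,z)$ is slack and $\mathrm{vars}(S)\cup\{z\}\subseteq X$, then for every $J$ the set*
$$U=\{c\in N(S,z): J+c\text{ is not $(r,X)$-doomed}\}$$
*has size at most $\mu(1-\sigma_r/L+1/L^2)$. In particular, if $g=h-1$, then $p|U|\le L-\sigma_r+1/L$.*

*Proof.* We first deduce (b) from (a). Condition on $\mathcal F_z$. The event $c\in N(S,z)$ depends on the links between $c$ and $S$. The restricted doom of $J+c$ now depends only on links between $c$ and variables outside $X$. So the events $c\in U$ are independent, and by (a) each has probability at most $p^g(1-\sigma_r/L)$. Chernoff's bound gives (b), with an additional failure probability of at most $2e^{-\mu/(3L^4)}$ for each choice of $S,J,z,X$. This is negligible.

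Part (a) is trivial for $r=0$. Assume (a) and (b) for $r$, and the conclusion of Lemma 5 for $r$ and $r+1$. Let $|X|\le\sqrt\ell-r-1$. Write $I=J+b$ with $b\in\mathrm{dom}(y)$, and let $S=A\cup J$. Take a test $z\notin X$ of $I$, and let $X'=X\cup\{z\}$. The pair $(S,z)$ is slack, with $g=h-1$. Let $U$ be the set of (b) for $S,J,z,X'$. By Observation 2, $U$ is determined by $\mathcal F_y$.

For $c\in U$, let $H_c$ be the event that the link $\{b,c\}$ is forbidden, or that one of the $k-1$ children of $c$ containing $b$ is $(r,X')$-doomed. By (a), Lemma 5 and Bonferroni's inequality, the second alternative has conditional probability at least $((k-1)\sigma_r-o(1))/L$. It does not depend on the link $\{b,c\}$. Hence
$$\Pr(H_c\mid\mathcal F_y)\ge1-p\Big(1-\frac{(k-1)\sigma_r-o(1)}L\Big).$$

If all the events $H_c$ hold, then $(I,z)$ $(r+1,X)$-fails. Indeed, for a support $c\notin U$ the child $J+c$ is $(r,X')$-doomed, and for a support $c\in U$ such a child is provided by $H_c$. Given $\mathcal F_y$, the events $H_c$ are decreasing. By Harris's inequality, (b) and $pL=o(1)$,
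$$\Pr\big((I,z)\ (r+1,X)\text{-fails}\mid\mathcal F_y\big)\ge\prod_{c\in U}\Pr(H_c\mid\mathcal F_y)\ge e^{-L+k\sigma_r-o(1)}.$$

The item $I$ has $(1-o(1))D$ tests outside $X$. By Bonferroni's inequality and Lemma 5 with $I_1=I_2=I$, it is $(r+1,X)$-doomed with conditional probability at least
$$(1-o(1))\frac{\lambda e^{k\sigma_r}}L-L^{-3/2}\ge\frac{\sigma_{r+1}}L.\qquad\square$$

### 4.3 Results on Tight Networks

When $\gamma<0$, a bounded number of rounds dooms enough items for arc consistency to finish the work.

**Definition 5** (Surviving Family). *Let $S=A\cup J$ be an instantiation of size $h-1$. An $r$-surviving family for $S$ assigns to each common neighbour $y$ of $\mathrm{vars}(S)$ a non-empty set $V_y\subseteq N(S,y)$ such that:*

*(i) no item $J+b$ with $b\in V_y$ is $r$-doomed;*

*(ii) if two such variables $y,z$ are adjacent, every value of $V_y$ is compatible with some value of $V_z$.*

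When $S=\emptyset$, every variable counts as a common neighbour.

**Proposition 4** (Collapse Property). *Let $\gamma<0$ be a constant. There is a constant $r_0$, depending only on $\gamma$ and $k$, such that wop no $S$ has an $r_0$-surviving family.*

*Proof.* Choose $\lambda_0\in(1/(ke),\lambda_\infty)$. Since $e^x\ge ex$, we have $\sigma_{r+1}\ge ke\lambda_0\sigma_r$, and so $\sigma_r\to\infty$. Choose $r_0$ such that $\tau_0=\sigma_{r_0}-1$ is at least 1 and $\lambda_0e^\tau\ge6\tau$ for all $\tau\ge\tau_0$. Put $\tau_i=2^i\tau_0$.

Fix $S=A\cup J$. Let $y$ be a common neighbour of $\mathrm{vars}(S)$, and let $X\supseteq\mathrm{vars}(S)\cup\{y\}$. We define a sequence of subsets of $N(S,y)$.

- $U_0(y,X)$ contains the values $b$ such that $J+b$ is not $(r_0,X)$-doomed.
- $U_{i+1}(y,X)$ contains the values $b$ that, for every test $z\notin X$ of $J+b$, are compatible with some value of $U_i(z,X\cup\{z\})$.

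By induction on $i$, any $r_0$-surviving family satisfies $V_y\subseteq U_i(y,X)$. Also by induction, $U_i(y,X)$ depends only on links whose ends lie in $S$, on $y$, or on variables outside $X$. In particular, the sets $U_i(z,X\cup\{z\})$ used to define $U_{i+1}(y,X)$ are determined by $\mathcal F_y$.

We claim that, as long as $\tau_i\le L/2$, wop
$$p\,|U_i(y,X)|\le L-\tau_i\quad\text{for all $y$ and all $X$ with }|X|\le\sqrt\ell-r_0-i. \tag{4}$$
For $i=0$, this follows from Proposition 3(b). Assume (4) for $i$, and let $|X|\le\sqrt\ell-r_0-i-1$. Given $\mathcal F_y$, the events $b\in U_{i+1}(y,X)$ are independent, and each has probability at most
$$p^{h-1}\Big(1-(1-p)^{(L-\tau_i)/p}\Big)^{(1-o(1))D}\le p^{h-1}\exp\Big(-\frac{\lambda_0e^{\tau_i}}L\Big). \tag{5}$$

Suppose that $\tau_i\le L/4$. Since $e^{-x}\le1-x/2$ on $[0,3/2]$, the bound (5) is at most $p^{h-1}(1-3\tau_i/L)$. Chernoff's bound then gives, wop,
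$$p|U_{i+1}(y,X)|\le L-3\tau_i+1/L\le L-\tau_{i+1}.$$
This proves the claim. The failure probabilities of the successive stages simply add up.

After $O(\ln\ell)$ stages, we reach $\tau_i\in(L/4,L/2]$. As $L\ge\ln D$, the bound (5) is then at most $\exp(-\lambda_0D^{1/4}/L)$, which is negligible. So wop the set $U_{i+1}(y,\mathrm{vars}(S)\cup\{y\})$ is empty for every $y$, and no surviving family exists. A union bound over $S$ completes the proof. □

The collapse property is decreasing.

## 5. Relationships between Consistencies on Random Networks

We now derive Table 1. By Lemma 1, in both models and for every fixed $\varepsilon>0$:

- the extension property holds whp, for all anchors, when $dp^h\ge T_k+\varepsilon$;
- the collapse property holds whp, for all anchors, when $dp^h\le T_k-\varepsilon$, with $r_0$ depending only on $\varepsilon$ and $k$.

The proofs of Theorems 1 to 3 are deterministic consequences of these two properties.

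### 5.1 Results on Conservative Consistencies

**Theorem 1.** *Assume 2-regularity and fix $\varepsilon>0$. In both models, the following hold whp.*

*(a) If $dp^2\le T_2-\varepsilon$, then sCPC, sPPC, sCDC and sPC all refute $P$.*

*(b) If $dp^2\ge T_2+\varepsilon$, then none of them removes a value. The closures $\mathrm{sCPC}(P)$, $\mathrm{sPPC}(P)$ and $\mathrm{sCDC}(P)$ are equal, and they are the restriction of $\mathrm{sPC}(P)$ to the constraints of $P$.*

*Proof.* Take $j=0$ and $k=2$, so that items are pairs. The children of a support always lie on edges of $G$.

Let $Q$ be any CN obtained from $P$ by discarding values and pairs. If $Q$ is CPC, then no locally consistent pair of $Q$ on an edge of $G$ is doomed. Indeed, for each test, CPC provides a support whose two children are again such pairs, and an induction on $r$ shows that none of these pairs is $r$-doomed. If $Q$ is PC, the same argument applies to all its locally consistent pairs.

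(a) Suppose that one of the four closures, $Q$, has no empty domain. By Proposition 1, $Q$ is sCPC. Choose a value $a$ of $Q$. For each neighbour $y$ in $G$ of its variable, let $V_y$ be the set of values of $y$ in $Q$ that are compatible with $a$ in $Q$. These sets are non-empty by AC. They satisfy (i) by the previous paragraph, and (ii) by CPC. This contradicts the collapse property for $S=\{a\}$.

(b) Let $R$ be the CN that keeps all values and allows, between any two variables, the compatible pairs that are not doomed. The extension property for $S=\{a\}$ shows that $R$ is AC.

Let $\{a,b\}$ be allowed in $R$, and let $z$ be a third variable. If $z$ is a test, Observation 1 gives a value of $z$ compatible in $R$ with both $a$ and $b$. Otherwise the pair $(\{a,b\},z)$ is slack, and the extension property gives such a value. So $R$ is sPC. Since PC discards all doomed pairs, $R=\mathrm{sPC}(P)$.

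Let $R_G$ be the restriction of $R$ to the edges of $G$. The CN $R$ is sDC, and dropping constraints can only weaken a check. So $R_G$ is sCDC, and hence sPPC and sCPC. Each of the three conservative closures therefore contains $R_G$. Each is also CPC, so it contains no doomed pair on an edge of $G$. All three are thus equal to $R_G$. □

By Observation 1, in case (b) the full closure is recovered from the conservative one without any propagation. A pair on non-adjacent variables is allowed in $\mathrm{sPC}(P)$ iff it has a support in $\mathrm{sCPC}(P)$ on each common neighbour.

### 5.2 Results on Singleton and Higher-Order Consistencies

**Theorem 2.** *Fix $j\ge1$ and $\varepsilon>0$, and assume $(j+1)$-regularity. In both models, the following hold whp.*

*(a) If $dp^{j+1}\le T_1-\varepsilon$, then the check of every instantiation of size $j$ fails.*

*(b) If $dp^{j+1}\ge T_1+\varepsilon$, then $P$ is AC and no check of a locally consistent instantiation of size $j$ fails.*

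*In particular, SAC for $j=1$, and both sC2SAC and s2SAC for $j=2$, refute $P$ in case (a) and leave it unchanged in case (b).*

*Proof.* Take $k=1$, and let the anchor $A$ be the instantiation being checked. We identify items with values.

(a) Suppose that the check does not fail, and let $V_y$ be the resulting domain of each variable $y\notin\mathrm{vars}(A)$. Then $V_y\subseteq N(A,y)$. Each query of a remaining value has a remaining support, so by induction no remaining value is doomed. On the common neighbours of $\mathrm{vars}(A)$, these domains form a surviving family for $S=A$. This contradicts the collapse property.

(b) For $y\notin\mathrm{vars}(A)$, let $V_y$ be the set of values in $N(A,y)$ that are not doomed. It is non-empty by the extension property for $S=A$. Let $b\in V_y$, and let $z\notin\mathrm{vars}(A)$ be adjacent to $y$. Then $b$ is compatible with a value of $V_z$. This follows from Observation 1 if $z$ is a test, and from the extension property for $S=A+b$ otherwise. If $A$ is locally consistent, the sets $V_y$ and the values of $A$ thus form arc-consistent domains, and the check does not fail.

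Finally, given a value $a$ and another variable $y$, choose an anchor that contains $a$ and avoids $y$. Since $N(A,y)\ne\emptyset$, the value $a$ is compatible with a value of $y$. So $P$ is AC. □

**Theorem 3.** *Fix $k\ge1$ and $\varepsilon>0$, and assume $k$-regularity. In both models, whp strong $(k+1)$-consistency refutes $P$ if $dp^k\le T_k-\varepsilon$, and does not refute it if $dp^k\ge T_k+\varepsilon$. For $k=1$, this is the threshold of AC.*

*Proof.* Take $j=0$. Suppose that a family $\mathcal H$ as in Section 2.1 exists. By induction on $r$, none of its members of size $k$ is $r$-doomed. It has a member $J$ of size $k-1$, and the sets $V_y=\{b\in\mathrm{dom}(y):J+b\in\mathcal H\}$ form a surviving family for $J$. So the collapse property implies refutation.

Conversely, let $\mathcal H$ consist of the locally consistent instantiations of size less than $k$, together with those of size $k$ that are not doomed. The required extensions are given by Observation 1 for queries, and by the extension property for slack pairs. □

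### 5.3 The Amount of Filtering

The next result shows that Theorem 1(b) compares closures that do remove tuples, and that sPC does make the constraint graph complete.

**Theorem 4.** *Assume 2-regularity, and consider the independent model with $L=dp^2=T_2+\gamma$ for a constant $\gamma>0$. Let $s^*\in(0,1/2)$ be the least solution of $2s=e^{2s-1-\gamma}$. Whp, for every value $a$ and every other variable $z$, sPC discards a fraction $(s^*+o(1))/L$ of the compatible pairs formed by $a$ and a value of $z$.*

*Proof.* By the proof of Theorem 1(b), the discarded pairs are the doomed ones. Take $S=J=\{a\}$. Proposition 2 and (3) give the upper bound. Proposition 3(b) and (3) give the lower bound $(\sigma_r-o(1))/L$, for every fixed $r$ and $\lambda_0<\lambda_\infty$. As $r$ grows, $\sigma_r$ tends to the least solution of $s=\lambda_0e^{2s}$. This solution tends to $s^*$ as $\lambda_0$ tends to $\lambda_\infty$. □

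The transition is therefore abrupt. Just above the threshold, only about one pair in $2L$ is removed. Just below it, everything is removed.

## 6. Passes of the Dual Consistency Algorithms

We now consider the algorithms sCDC1 and sDC1 of Lecoutre et al. (2011). A *pass* checks each remaining value $a$ once. If the check fails, $a$ is removed. Otherwise, the pair $\{a,b\}$ is forbidden for each value $b$ of another variable that the check deletes. The algorithm sCDC1 records such pairs only on existing constraints, whereas sDC1 records all of them. AC is restored after each variable.

On binary CNs, these algorithms compute $\mathrm{sCDC}(P)$ and $\mathrm{sDC}(P)$ (their Proposition 30). For comparison, ordinary propagation of PC may need $\Omega(n^2d^2)$ parallel rounds in the worst case (Berkholz, 2014).

**Theorem 5.** *Assume 2-regularity, fix $\varepsilon>0$, and let $\gamma=dp^2-T_2$. For both algorithms, the following hold whp.*

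*(a) If $\gamma\le-\varepsilon$, then in both models $P$ is refuted within a number of passes that depends only on $\varepsilon$.*

*(b) If $\gamma\ge\varepsilon$, then in the independent model the closure is reached after at most $\lceil15\ln(nd)/\gamma\rceil$ passes.*

*Proof.* Take $j=0$ and $k=2$. We first show that, after $r$ passes, no $r$-doomed pair that the algorithm can record is still locally consistent. Suppose that the query $(\{a,b\},z)$ $r$-fails, and that the pair is still locally consistent when $a$ is checked in pass $r$. By induction, no current value of $z$ is then compatible with both $a$ and $b$. As $z$ is adjacent to both variables, the check deletes $b$ or fails. In either case the pair is discarded.

(a) After $r_0$ passes, a successful check of a value $a$ would leave domains that form an $r_0$-surviving family for $\{a\}$. By the collapse property, every check in pass $r_0+1$ fails.

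(b) By the proof of Theorem 1(b), it suffices to bound the rank of the doomed pairs. If $L=dp^2>4\ell$, some query has no support with probability at most $(nd)^3e^{-L}=o(1)$, so whp nothing is doomed. We may therefore assume that (1) holds.

For large $n$, we have $L/\ln D\le1+\gamma/2\le e^{\gamma/2}$, so $\lambda\le e^{-\gamma/2}/(2e)$. Lemma 4 then applies with $s=e^{-\gamma/4}/2$ and $\theta=e^{\varepsilon/8}$. Put $f=s/(D^+L)$ and $m=\lceil15\ell/\gamma\rceil+1$.

If an item has rank $i\ge2$, a query that gives it this rank has a support with a child of rank exactly $i-1$. So an item of rank at least $m$ yields a chain of $m$ failing queries with distinct items. In this chain, each item after the first is a child of a support of the preceding query. For a given chain, let $E_0$ be the set of links required by these supports. By Lemma 4, the probability that $B'$ holds and the chain occurs is at most $p^{|E_0|}f^m$.

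We sum this bound over all chains. There are at most $(nd)^2$ first items. At each of the $m-1$ steps, we choose a support, which determines the test, and one of its two children. A support that has not yet occurred in the chain has at most $D^+d$ choices and adds two links to $E_0$. A support that has already occurred has at most $m+2$ choices. Each step thus contributes at most
$$2f\,(D^+L+m+2)=(1+o(1))e^{-\gamma/4}\le e^{-\gamma/5}.$$
The last query contributes at most $D^+f\le1$. The total is at most $(nd)^2e^{-\gamma(m-1)/5}\le e^{-\ell}$. Hence whp every rank is at most $m-1$. □

For example, with constant density and $d=n^\alpha$, the bound of case (b) is a constant as soon as $dp^2\ge(1+\varepsilon)\ln n$.

## 7. Conclusion

We have determined which distinctions between second-order consistencies remain on random binary CNs with large domains and large, regular common neighbourhoods. The strict chain from sCPC to sPC collapses to a single threshold, and above that threshold to a single closure on the original constraints. SAC stays behind by $\ln 2$. The consistency 2SAC works at a different scale, where its conservative restriction again loses nothing.

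Our results are asymptotic, and give no numerical guarantee at the sizes used in experiments. They also leave two questions open. The first concerns the window of width $o(1)$ around the threshold. If links are forbidden one at a time in random order, do sCPC and sPC refute the network at exactly the same step, with high probability? The second concerns sparse constraint graphs. On a triangle-free graph, sCPC is just AC and our regularity assumption fails. It would be interesting to know whether sCDC still follows sPC on sparse random graphs.

## References

Achlioptas, D., Kirousis, L., Kranakis, E., Krizanc, D., Molloy, M., & Stamatiou, Y. (2001). Random constraint satisfaction: A more accurate picture. *Constraints, 6*.

Aizenman, M., & Lebowitz, J. (1988). Metastability effects in bootstrap percolation. *Journal of Physics A, 21*.

Balogh, J., Bollobás, B., & Morris, R. (2012). Graph bootstrap percolation. *Random Structures & Algorithms, 41*.

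Bartha, Z., Kolesnik, B., Kronenberg, G., & Peled, Y. (2025). Sharp Fuss-Catalan thresholds in graph bootstrap percolation. arXiv:2510.26724.

Berkholz, C. (2014). The propagation depth of local consistency. arXiv:1406.4679.

Bliek, C., & Sam-Haroud, D. (1999). Path consistency on triangulated constraint graphs. In *Proceedings of IJCAI'99*.

Debruyne, R. (1999). A strong local consistency for constraint satisfaction. In *Proceedings of ICTAI'99*.

Freuder, E. (1978). Synthesizing constraint expressions. *Communications of the ACM, 21*.

Frieze, A., & Molloy, M. (2006). The satisfiability threshold for randomly generated binary constraint satisfaction problems. *Random Structures & Algorithms, 28*.

Gao, Y., & Culberson, J. (2007). Consistency and random constraint satisfaction models. *Journal of Artificial Intelligence Research, 28*.

Gent, I., MacIntyre, E., Prosser, P., Shaw, P., & Walsh, T. (1997). The constrainedness of arc consistency. In *Proceedings of CP'97*.

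Gent, I., MacIntyre, E., Prosser, P., Smith, B., & Walsh, T. (2001). Random constraint satisfaction: Flaws and structure. *Constraints, 6*.

Grant, S. (1997). *Phase Transition Behaviour in Constraint Satisfaction Problems*. Ph.D. thesis, University of Leeds.

Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society, 56*.

Lecoutre, C., Cardon, S., & Vion, J. (2011). Second-order consistencies. *Journal of Artificial Intelligence Research, 40*. arXiv:1401.3872.

Li, L., Liu, T., & Xu, K. (2008). Exact phase transition of backtrack-free search with implications on the power of greedy algorithms. arXiv:0811.3055.

Montanari, U. (1974). Networks of constraints: Fundamental properties and applications to picture processing. *Information Sciences, 7*.

Pittel, B., Spencer, J., & Wormald, N. (1996). Sudden emergence of a giant $k$-core in a random graph. *Journal of Combinatorial Theory, Series B, 67*.

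Xu, K., & Li, W. (2000). Exact phase transitions in random constraint satisfaction problems. *Journal of Artificial Intelligence Research, 12*.
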